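# Which Objective-Selection Strategies Avoid Forgetting in Joint SFT and DPO Training? – A Revealed Preference Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint post-training replaces separate stages of supervised fine-tuning (SFT) and direct preference optimization (DPO) by a loop that picks one objective per step. We ask which loss-based rules for making this pick reach the Pareto front on every dataset. For softmax policies the answer has three parts. Among rules that read the current minibatch losses of two objectives, essentially only a fixed coin works, at any batch size and even if the gradient uses a fresh batch. Among rules that read the full losses of two objectives, every smooth rule works. With three or more objectives, an analytic rule works if and only if it is the normalized gradient of a scalarization or it obeys the weak axiom of revealed preference. Every other analytic rule can be trapped at a positive distance from the front, although all objectives are convex.

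## 1 Introduction

A language model that is trained on SFT and DPO in sequence tends to lose what the first stage taught it. Fernando et al. (2024) formalize this for softmax policies and propose a joint framework, in which a *strategy* selects the objective at each step. Their ALRIGHT strategy tosses a fixed coin, and they prove that it converges. Their MAXRIGHT strategy selects the objective with the larger sampled optimality gap. It performs well in their experiments, but has no convergence proof.

The framework accepts many other strategies, and it is tempting to think that any of them will do. Each objective is convex, and every fixed mixture has a weakly Pareto optimal minimizer. Adapting the mixture would then only change *which* trade-off is reached. Existing analyses confirm this for individual rules. To our knowledge, it has not been asked exactly which rules have this property.

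**Our contributions.**

**C1) With sampled losses, only ALRIGHT works.** Every almost everywhere continuous strategy that is not almost everywhere constant has a non-diminishing Pareto gap on some dataset. This includes MAXRIGHT. It holds at every batch size, and it persists when the selection and the gradient use independent batches (Theorem 3.1).

**C2) With full losses and two objectives, every smooth strategy works.** No monotonicity is needed, and the losses may be evaluated only periodically (Theorem 4.1).

**C3) A classification for any number of objectives.** An analytic strategy works exactly when one explicit bilinear form is everywhere symmetric or everywhere positive semidefinite (Theorem 4.3). For example, exponential weighting of three losses fails after adding an arbitrarily small cross term.

**Technical challenges.** A negative result must handle an arbitrary strategy whose defect may be weak and local. Showing that the iterates oscillate is not enough, since they could oscillate along the Pareto front. We magnify the defect by rescaling, and choose a curvature common to all objectives that turns it into a rotation. Two further parameters lag behind the rotation, which keeps the model strictly dominated at all times. We then realize the construction by finite SFT and DPO datasets and show that it survives gradient noise.

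## 2 Preliminaries

*Model.* The parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$, and

$$\pi_\theta(y\mid x)\propto\exp(c_{y,x}+\theta^\top\phi_{y,x})$$

over finitely many responses. This is the softmax model of Fernando et al. (2024) with one coordinate held fixed by the feasible set. That coordinate supplies the frozen logits $c_{y,x}$.

*SFT and DPO.* An SFT example has loss $-\log\pi_\theta(y\mid x)$. A DPO example has loss

$$-\log\sigma\Big(\beta\log\frac{\pi_\theta(y_w\mid x)}{\pi_{\rm ref}(y_w\mid x)}-\beta\log\frac{\pi_\theta(y_\ell\mid x)}{\pi_{\rm ref}(y_\ell\mid x)}\Big),$$

where $\sigma$ is the sigmoid and $\pi_{\rm ref}$ is fixed. These losses are smooth and convex, with bounded gradients. An *instance* consists of $\Theta$ and $m$ finite datasets, each of either type, with mean losses $f=(f_1,\dots,f_m)$. We write $f_i^*=\min_\Theta f_i$ and $u(\theta)=f(\theta)-f^*$.

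Our counterexamples use two responses per prompt and a uniform reference. An example of either type can then be given any loss $\operatorname{sp}(c+a^\top\theta)$, where $\operatorname{sp}(z)=\log(1+e^z)$.

*Joint training.* At step $t$ a strategy selects $i_t$, and

$$\theta_{t+1}=\Pi_\Theta(\theta_t-\alpha_tg_t).\tag{1}$$

Here $g_t$ is the gradient on a batch from dataset $i_t$. Batches have size $b$ and are drawn with replacement. The step sizes $\alpha_t\ge0$ are deterministic.

*Performance metric.* For $\lambda$ in the simplex $\Delta_m$, let $G_\lambda(\theta)=\lambda^\top f(\theta)-\min_\Theta\lambda^\top f$. An adaptive strategy chooses its own trade-off, so we use the Pareto gap

$$G(\theta)=\min_{\lambda\in\Delta_m}G_\lambda(\theta)=\max_{\theta'\in\Theta}\min_i\big(f_i(\theta)-f_i(\theta')\big).\tag{2}$$

The equality is the minimax theorem. This is the merit function of Tanabe et al. (2024). It is Lipschitz and vanishes exactly at weakly Pareto optimal points.

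**Definition 2.1.** A strategy is **safe** if $G(\theta_t)\to0$ almost surely for every instance, every $\theta_1$, and all step sizes with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. It is **forgetful** if there are an instance, a point $\theta_1$ and constants $c,C>0$ such that, for all step sizes,

$$\Pr\big[G(\theta_t)\ge c\text{ for all }t\big]\ge1-C\sum_t\alpha_t^3 .$$

A forgetful strategy is not safe. With $T$ steps of size $\alpha_0/\sqrt T$, it has $\mathbb E\,G_\lambda(\theta_T)=\Omega(1)$ for all $\lambda$ at once.

## 3 Strategies Based on Sampled Losses

Let $m=2$, with one DPO and one SFT objective. A *sampled-loss strategy* is a Borel function $p:\mathbb R^2\to[0,1]$. At each step we draw a batch from both datasets, subtract $f^*$ from the two batch losses to get $\tilde u$, and select objective 1 with probability $p(\tilde u)$. The gradient is computed either on the selected batch (*reuse*) or on a new one (*fresh*).

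ALRIGHT is $p\equiv\lambda$. MAXRIGHT is $p(\tilde u)=\mathbb I\{\lambda\tilde u_1\ge(1-\lambda)\tilde u_2\}$ with reuse.

### 3.1 Suboptimality of MAXRIGHT

*A toy illustration.* Let $\Theta=[-1,1]$, and let both datasets have the three losses $\operatorname{sp}(-\theta),\operatorname{sp}(-\theta),\operatorname{sp}(\theta)$. The objectives coincide, so even sequential training finds their minimizer $\log2$.

With $b=1$ and $\lambda=1/2$, MAXRIGHT is the stochastic subgradient method for the expected maximum of two sampled losses. This function has derivative $\sigma(\theta)-4/9>0$ for $\theta>0$ and $\sigma(\theta)-8/9<0$ for $\theta<0$. Hence MAXRIGHT converges to $\theta=0$, where both objectives have gap $\frac53\log2-\log3\approx0.057$.

### 3.2 Theoretical analysis of suboptimality

The example suggests three repairs: enlarge the batch, soften the maximum, or draw a fresh batch for the gradient. No combination of them yields a safe adaptive strategy.

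**Theorem 3.1 (Lower bound for all adaptive sampled-loss strategies).** *Fix any batch size $b$ and either gradient variant. Let $p$ be continuous almost everywhere. If $p$ is constant, it is safe. If $p$ is not almost everywhere equal to a constant, it is forgetful, on an instance with $d=1$ for reuse and $d=4$ for fresh gradients.*

**Remark 3.2.** With fresh gradients there is no selection bias: the expected gradient is always an exact convex combination of $\nabla f_1$ and $\nabla f_2$. The failure has a different cause. The weights depend on the distribution of the losses, so they can respond to a quantity that the two means do not determine. This quantity acts like a third objective, and the next section shows that three objectives can cycle.

## 4 Strategies Based on Full Losses

### 4.1 A strategy as a preference

A *full-loss strategy* is a $C^\infty$ map $w:\mathcal U\to\Delta_m$, where $\mathcal U=(-\rho,\infty)^m$ for some $\rho>0$. We draw $i_t\sim w(\hat u_t)$ and then draw the batch. Here $\hat u_t$ is any convex combination of $u(\theta_{t-k}),\dots,u(\theta_t)$ determined by the past, for a fixed lag $k\ge0$. Thus full evaluations can be as infrequent as desired. All results below hold for every $k$.

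We can read $w(u)$ as a local preference: a small change $z$ in the losses is an improvement if $w(u)^\top z<0$. On the neutral directions define

$$B_u(z,z')=z^\top Dw(u)\,z',\qquad z,z'\in w(u)^\perp,$$

where $Dw$ is the Jacobian. Two conditions from consumer theory turn out to decide safety.

- **(I) Integrability.** $B_u$ is symmetric for all $u\in\mathcal U$.
- **(W) Weak axiom.** $B_u(z,z)\ge0$ for all $u\in[0,\infty)^m$ and $z\perp w(u)$.

Under (I), $w$ is proportional to the gradient of a scalarization $\Psi(u)$, which need not be convex. Under (W), two loss vectors never each regard the other as an improvement, although no scalarization need exist. Lemma A.4 makes both statements precise.

### 4.2 Convergence guarantee

**Theorem 4.1 (Upper bound for integrable or weak-axiom strategies).** *A full-loss strategy satisfying (I) or (W) is safe. In particular, **every** full-loss strategy for two objectives is safe. Moreover, with $\alpha_t=\alpha_0/\sqrt T$,*

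$$\frac1T\sum_{t=1}^T\mathbb E\big[G(\theta_t)^\nu\big]=\mathcal O(T^{-1/2}).$$

*Here $\nu=1$ if (W) holds or all $f_i$ are strongly convex on $\Theta$, and $\nu=2$ otherwise. The constant depends on $w$, $k$, $\alpha_0$ and the instance.*

For $m=2$, the space $w(u)^\perp$ is a line, so (I) is automatic. The strategy may favor the objective that is already ahead, or oscillate as a function of the losses, and it still reaches the front.

### 4.3 A classification for three or more objectives

**Theorem 4.2 (Lower bound from a single point).** *Suppose that at some $\bar u\in(0,\infty)^m$ the form $B_{\bar u}$ is neither symmetric nor positive semidefinite. Then $w$ is forgetful, on an instance with $d=4$ and any prescribed assignment of SFT and DPO types.*

**Theorem 4.3 (Classification).** *A real-analytic full-loss strategy is safe if and only if it satisfies (I) or (W). Otherwise it is forgetful.*

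**Remark 4.4.** The proof under (I) tracks a potential, and the proof under (W) tracks the distance to a fixed solution. Theorem 4.3 says that these two arguments account for every safe analytic strategy.

## 5 Related Work

**Joint post-training and loss-based weighting.** The closest work is Fernando et al. (2024), who prove a last-iterate rate of $\mathcal O(\log T/\sqrt T)$ for constant strategies. Lin et al. (2024) analyze smooth Tchebycheff scalarization, whose normalized weights satisfy both (I) and (W). Skill-It (M. Chen et al., 2023) samples tasks by exponentiating a matrix times the recent losses. These works study particular rules, whereas we give a necessary and sufficient condition on the rule.

**Stochastic multi-objective optimization.** Weights computed from noisy gradients are known to bias the update and can prevent convergence (Liu and Vicente, 2021; Zhou et al., 2022). Remedies include gradient tracking (Fernando et al., 2023) and slowly updated weights with independent samples (L. Chen et al., 2023). Kawaguchi and Lu (2020) show that selecting large sampled losses changes the objective, which is the effect in our toy example. Theorem 3.1 covers a whole class of rules, including those with no such bias.

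**Revealed preference and stability.** Condition (I) goes back to Antonelli. Its automatic validity for two goods is classical (see Samuelson, 1950), as is global integration (Hurwicz and Uzawa, 1971). The link between semidefiniteness and the weak axiom, or pseudomonotonicity, is due to Kihlstrom et al. (1976); see also Crouzeix and Ferland (1996). Lemma A.4 is a version of these results.

Potentials and the weak axiom are familiar sufficient conditions for the stability of price and game dynamics (Arrow et al., 1959; Hofbauer and Sandholm, 2009), and Scarf (1960) gave unstable economies with three goods. Our main addition is the converse for joint training. The proofs also use the Moreau envelope argument of Davis and Drusvyatskiy (2019) and the standard Hopf normal form.

## 6 Examples and Discussion

**Exponential weights tolerate no cross terms.**

**Corollary 6.1.** *Let $m\ge3$ and $w_i(u)\propto\exp((Au)_i)$, where $A$ is invertible and $A^{-1}\mathbf 1$ has positive entries. Then $w$ is safe if and only if $A=D+\mathbf 1c^\top$ with $D$ diagonal, in which case $w_i\propto\exp(D_{ii}u_i)$.*

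This is the form of the Skill-It rule with its matrix held fixed. Skill-It itself estimates the matrix from data and reads validation losses.

**Linear weights can tolerate them.** Let $m=3$ and $0<\epsilon<1$, and consider the scores $Au=(u_1+\epsilon u_2,\,u_2,\,u_3)$. Sampling in proportion to $\exp((Au)_i)$ is forgetful, by Corollary 6.1 and Theorem 4.3.

Now sample in proportion to $1+(Au)_i$. Then $B_u(z,z')$ is a positive multiple of $z^\top Az'$, so (W) holds and the strategy is safe. The skew part is a positive multiple of $z_1z_2'-z_2z_1'$, which does not vanish on $w(u)^\perp$. Thus this safe strategy comes from no scalarization.

**Scope.** The lower bounds are worst-case statements. Their gaps can be small, and the datasets contain rare examples with large features. Theorem 3.1 concerns memoryless rules, so it does not cover the memory-efficient variant of MAXRIGHT, which stores past losses. Smooth non-analytic strategies that satisfy (I) in one region and (W) in the rest are not classified.

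## A Proofs for Theoretical Results

Appendix A.1 develops three tools for the lower bounds. The remaining subsections prove the results in order. We write $\mathbb E_t$ for expectation given the history before step $t$. Constants $c,C>0$ may change from line to line.

### A.1 Basic claims

A *trap* for a continuous field $v_0$ is a set $K=\{\theta\in\Theta:V_j(\theta)\le0,\ j=1,\dots,n\}$, with smooth $V_j$, such that:

- some $\theta_1\in\Theta$ has $V_j(\theta_1)<0$ for all $j$;
- each face $K\cap\{V_j=0\}$ lies in the interior of $\Theta$, and $\nabla V_j^\top v_0>0$ on it.

**Lemma A.1 (Traps survive noise).** *There is $\eta>0$, depending only on $v_0$ and the $\nabla V_j$ on the faces, with the following property. Suppose the $g_t$ are uniformly bounded and, for some $\gamma>0$, we have $\|\mathbb E_tg_t/\gamma-v_0(\theta_t)\|\le\eta$ whenever $\theta_t\in K$. Then (1), started at $\theta_1$, leaves $K$ with probability at most $C\sum_t\alpha_t^3$.*

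*Proof.* We may assume that $\sup_t\alpha_t$ is small, since otherwise a large $C$ makes the bound trivial.

By compactness, choose $\eta$ and then $r>0$ with the following properties. First, $V_j(\theta_1)\le-r$. Second, $K_j=K\cap\{V_j\ge-2r\}$ lies in the interior of $\Theta$. Third, on $K_j$ we have $\nabla V_j^\top v\ge\eta$ whenever $\|v-v_0\|\le\eta$.

Fix $j$ and put $a_t=(V_j(\theta_t)+r)_+$. If $\theta_t\in K\setminus K_j$, then $a_t=a_{t+1}=0$. If $\theta_t\in K_j$, the projection is inactive, and $D=V_j(\theta_{t+1})-V_j(\theta_t)$ satisfies $|D|\le C\alpha_t$ and $\mathbb E_tD\le-c\alpha_t$. Taylor's formula for $z_+^3$ gives $a_{t+1}^3\le a_t^3+3a_t^2D+3a_tD^2+|D|^3$. Hence

$$\mathbb E_ta_{t+1}^3\le a_t^3-c\alpha_ta_t^2+C\alpha_t^2a_t+C\alpha_t^3\le a_t^3+C'\alpha_t^3 .$$

Initially $a_1=0$. At the first exit from $K$, we have $a_t\ge r$ for some $j$. Stop at that time, apply Markov's inequality, and sum over $j$. ∎

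A *convex ridge function* is $\psi(a^\top\theta)$ with $\psi:\mathbb R\to\mathbb R$ convex. The next lemma prescribes both the mean loss and the loss of a typical example.

**Lemma A.2 (Realization by data).** *Let $F$ be a finite sum of convex ridge functions with $\min_\Theta F=0$. Let $P_1,\dots,P_n$ be affine, with repetitions allowed, and let $\tau\in(0,1)$. There is a dataset of either type such that:*

1. *its mean loss satisfies $|f-f^*-F|\le\tau$ on $\Theta$;*
2. *a fraction at least $1-\tau$ of the examples, called probes, is divided equally among $j=1,\dots,n$, and for a probe of index $j$ with loss $\ell$, the function $\ell-f^*$ is within $\tau$ of $P_j$ on $\Theta$, in value and gradient.*

*If $d=1$, $F=\kappa\theta_+$, and the average $\bar P$ of the $P_j$ is constant, the other examples contribute at most $\kappa$ to the mean of $|\ell'|$.*

*Proof.* Fix a rational $s\in(0,\tau/8)$. The function $F-(1-2s)\bar P$ is a sum of convex ridge functions. By piecewise linear interpolation of each one, it is within $\tau/8$ on $\Theta$ of a constant plus $\sum_{l=1}^N(A_l)_+$, with $A_l$ affine. Here we use that an affine function on $\Theta$ is itself a constant plus such a hinge.

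Form three groups of examples, each divided equally among its listed losses:

- a fraction $1-2s$ with losses $\operatorname{sp}(L+P_j)$;
- a fraction $s$ with losses $\operatorname{sp}(NA_l/s)$;
- a fraction $s$ with a constant loss.

Since $0\le\operatorname{sp}(z)-z_+\le\log2$, the second group contributes $\sum_l(A_l)_+$ to $f$, up to an error $s$. As $L\to\infty$, we have $\operatorname{sp}(L+P_j)-L\to P_j$ in $C^1(\Theta)$.

The total contribution of the first two groups has minimum $(1-2s)L+\mathcal O(1)$, which is less than $L$ for large $L$. So a positive constant loss in the third group makes $f^*=L$. This gives claim 2.

For large $L$, the function $f-F$ is within $\tau/2$ of a constant. Claim 1 follows because $f-f^*$ and $F$ both have minimum zero. For the last claim, take $N=1$ and $A_1=\kappa\theta$. ∎

If differentiable convex functions converge pointwise on an open convex set to a differentiable function, their gradients converge uniformly on compact subsets (Rockafellar, 1970, Theorem 25.7). So Lemma A.2 also approximates $\nabla F$ on compact subsets of any open ball in $\Theta$ where $F$ is differentiable.

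From now on, $x,y\in\mathbb R^2$ denote the two halves of $\theta\in\mathbb R^4$. For $q\in\mathbb R$ and $\varepsilon>0$, suppose that $H$ is symmetric positive semidefinite and

$$H+M=\varepsilon N-\varepsilon^2I,\qquad N=\begin{pmatrix}-q\varepsilon&1\\-1&q\varepsilon\end{pmatrix}.\tag{3}$$

Define

$$h(x,y)=\tfrac12x^\top Hx+\tfrac{\varepsilon^2}4\|x\|^4+\tfrac{\varepsilon^3}2\|x-y\|^2,\qquad v_0=\nabla h+(Mx,0).\tag{4}$$

The function $h$ is a sum of nonnegative convex ridge functions, because

$$6\|x\|^4=4x_1^4+4x_2^4+(x_1+x_2)^4+(x_1-x_2)^4 .$$

**Lemma A.3 (A rotating trap).** *Fix $q$, let $\varepsilon$ be small enough, and let $\Theta$ contain the ball of radius 4 about the origin. Then $v_0$ has a trap $K$ that does not depend on $\Theta$. For $(x,y)\in K$, both $(x,y)$ and $(x,x)$ have norm at most 3, and*

$$h(x,y)-h(x,x)\ge0.08\,\varepsilon^3.\tag{5}$$

*Proof.* By (3),

$$v_0=\big(\varepsilon Nx+\varepsilon^2(\|x\|^2-1)x+\varepsilon^3(x-y),\ \ \varepsilon^3(y-x)\big).$$

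Let $Q=\|x\|^2-2q\varepsilon x_1x_2$ and $\zeta=y+\varepsilon^2N^{-1}x$. Direct calculation gives $\nabla_xQ^\top Nx=0$ and $\nabla_xQ^\top x=2Q$. On bounded sets, the derivatives along $v_0$ are therefore

$$\partial_{v_0}Q=2\varepsilon^2(\|x\|^2-1)Q+\mathcal O(\varepsilon^3),\qquad \partial_{v_0}\zeta=\varepsilon^3\zeta+\mathcal O(\varepsilon^4).$$

Take $V_1=Q-2$, $V_2=\frac12-Q$, $V_3=\|\zeta\|^2-\frac1{16}$ and $\theta_1=((1,0),0)$. Since $Q=(1+\mathcal O(\varepsilon))\|x\|^2$, each $\partial_{v_0}V_j$ is positive on its face. On $K$ we have $0.7\le\|x\|\le1.5$ and $\|y\|\le0.3$. Thus $\|x-y\|\ge0.4$, which gives (5). ∎

### A.2 Proof of Theorem 3.1

A constant $p$ is a constant full-loss strategy, so it is safe by Theorem 4.1. Assume that $p$ is not almost everywhere constant.

**Fresh gradients.** Let $\bar p(a)=\mathbb E\,p(a+Z)$ with $Z\sim\mathcal N(0,s^2I)$. This function is smooth. For small $s$ it is nonconstant, because $p$ takes different values at two of its continuity points. Choose $a,r\in\mathbb R^2$ with $\nabla\bar p(a)^\top r=1$, and put $\lambda=\bar p(a)$.

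Equation (3) holds with

$$q=2,\qquad H=\begin{pmatrix}1&\varepsilon\\\varepsilon&\varepsilon^2\end{pmatrix},\qquad Mx=x_1e,\qquad e=(-1-3\varepsilon^2,\,-2\varepsilon).$$

Fix $\varepsilon$ as in Lemma A.3, and let $\Theta$ be the ball of radius 4. For $\delta>0$ set

$$F_1=\delta(1-\lambda)e^\top x+\delta^2h,\qquad F_2=-\delta\lambda e^\top x+\delta^2h,$$

each shifted to have minimum zero. Apply Lemma A.2 to $F_i$, with $\tau=1/n$ and probes $a_i+\delta r_ix_1+\xi_j$. Here $\xi_j$ is the $j/(n+1)$ quantile of $\mathcal N(0,bs^2)$, for $j=1,\dots,n$.

Let $p_n(\theta)$ be the resulting probability of selecting objective 1. Along any sequence $\theta^{(n)}\to\theta$ in $\Theta$, the vector $\tilde u$ converges in law to $a+\delta rx_1+Z$. This limit gives zero mass to the discontinuities of $p$. By the continuous mapping theorem and compactness, $p_n(\theta)\to\bar p(a+\delta rx_1)$ uniformly on $\Theta$.

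The mean gradient $p_n\nabla f_1+(1-p_n)\nabla f_2$ therefore converges, uniformly on $K$, to

$$\delta\big(\bar p(a+\delta rx_1)-\lambda\big)(e,0)+\delta^2\nabla h=\delta^2\big(v_0+\mathcal O(\delta)\big).$$

Choose $\delta$ small and then $n$ large. Lemma A.1 applies with $\gamma=\delta^2$. Comparing $(x,y)$ with $(x,x)$ in (2) and using (5) gives $G\ge0.08\,\delta^2\varepsilon^3-2/n>0$ on $K$.

**Reused gradients.** For almost every $(a,a',a^\circ)\in\mathbb R^3$, all the points

$$z_j=\big(a+\tfrac jb(a'-a),\ a^\circ\big),\qquad j=0,\dots,b,$$

are continuity points of $p$. If $p(z_0)=p(z_b)$ for almost every triple, then $p$ is almost everywhere a function of its second argument alone. This cannot also hold with the arguments exchanged. After renaming the objectives if necessary, we can thus fix a triple for which all $z_j$ are continuity points and $p(z_0)\ne p(z_b)$.

For $X\sim\operatorname{Bin}(b,s)$, the polynomial $\chi(s)=\mathbb E\,p(z_X)$ is nonconstant. Choose a rational $s\in(0,1)$ with $\chi'(s)\neq0$. Then

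$$\Gamma:=\mathbb E\big[(X/b-s)\,p(z_X)\big]=s(1-s)\chi'(s)/b\ne0 .$$

Let $\Theta=[-1,1]$, and let $\delta$ be small with sign opposite to $\Gamma$. Apply Lemma A.2 with $F_1=F_2=\delta^2\theta_+$ and $\tau=|\delta|^3$. For objective 1, a fraction $s$ of the probes equals $a'+\delta(1-s)\theta$ and the rest equal $a-\delta s\theta$. For objective 2, all probes equal $a^\circ$. Both probe averages are constant, so the gradients of non-probes contribute at most $2\delta^2$ to $|\mathbb E_tg_t|$.

Except with probability $2b\tau$, both batches contain only probes. In that case let $X$ count the probes of the first kind. Then $\tilde u=z_X+\mathcal O(\delta)$, and the two batch gradients are $\delta(X/b-s)+\mathcal O(\tau)$ and $\mathcal O(\tau)$. Hence, uniformly on $\Theta$,

$$\mathbb E_tg_t=\delta\Gamma+o(\delta).$$

Lemma A.1 applies with $v_0=-1$, $\gamma=|\delta\Gamma|$, $V_1=\frac12-\theta$ and $\theta_1=\frac34$. On $K=[\frac12,1]$, comparison with $\theta'=0$ gives $G\ge\delta^2/2-2\tau>0$. ∎

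### A.3 Proof of Theorem 4.1

**Lemma A.4.** *(a) Under (I), there are smooth functions $\Psi$ and $\mu>0$ on $\mathcal U$ with $\nabla\Psi=\mu w$.*

*(b) Under (W), each compact box in $[0,\infty)^m$ has a constant $c>0$ such that, for $u,u'$ in the box,*

$$w(u)^\top(u'-u)\ge0\quad\Longrightarrow\quad w(u')^\top(u'-u)\ge c\,w(u)^\top(u'-u).$$

*Proof.* (a) Let $\omega=\sum_iw_i\,du_i$. Condition (I) says that $d\omega$ vanishes on $\ker\omega$. By the Frobenius theorem, $\ker\omega$ is tangent to a smooth foliation. Substitute $\log(u_i+\rho)$ for $u_i$ and multiply $\omega$ by a positive normalizing factor. We may then assume that $\mathcal U=\mathbb R^m$, with $w$ still taking values in $\Delta_m$.

Write $u=z+r\mathbf 1$ with $z\perp\mathbf 1$. The leaves solve $dr=-w^\top dz$. Since $w$ is bounded, every path in $\mathbf 1^\perp$ lifts to a leaf from any initial height. As $\mathbf 1^\perp$ is simply connected, the leaves are global graphs $r=R(z,r_0)$ with $R(0,r_0)=r_0$.

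Along the ray from $0$ to $z$, the function $R$ solves a scalar differential equation. This shows that $R$ is smooth, $\partial R/\partial r_0>0$ and $|R-r_0|\le\|z\|$. So $(z,r_0)\mapsto z+R(z,r_0)\mathbf 1$ is a diffeomorphism onto $\mathbb R^m$. Set $\Psi=r_0$. Its level sets are the leaves, so $\nabla\Psi=\mu w$ with $\mu=\mathbf 1^\top\nabla\Psi>0$.

(b) Put $z=u'-u$ and $\varphi(s)=w(u+sz)^\top z$. The vector $z-\varphi(s)\mathbf 1$ is orthogonal to $w(u+sz)$, and $\mathbf 1^\top Dw=0$. Applying (W) to this vector gives $\varphi'\ge(z^\top Dw\,\mathbf 1)\,\varphi$. The coefficient is bounded on the box, so the claim follows from Grönwall's inequality. ∎

Let $v(\theta)=\sum_iw_i(u(\theta))\nabla f_i(\theta)$.

**Lemma A.5.** *Under (I) or (W), there are a bounded function $\Lambda$ and a continuous map $\theta\mapsto\hat\theta\in\Theta$ such that, for all $\theta,\theta'\in\Theta$,*

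$$\Lambda(\theta')\le\Lambda(\theta)+\|\theta'-\hat\theta\|^2-\|\theta-\hat\theta\|^2,\qquad v(\theta)^\top(\theta-\hat\theta)\ge c\,G(\theta)^\nu.\tag{6}$$

*Proof.* Assume (W). By Brouwer's theorem, the map $\theta\mapsto\Pi_\Theta(\theta-v(\theta))$ has a fixed point $\theta^*$. It minimizes $\lambda^\top f$ for $\lambda=w(u(\theta^*))$. Take $\hat\theta=\theta^*$ and $\Lambda(\theta)=\|\theta-\theta^*\|^2$. Convexity and Lemma A.4(b) give

$$v(\theta)^\top(\theta-\theta^*)\ge w(u(\theta))^\top\big(u(\theta)-u(\theta^*)\big)\ge c\,G_\lambda(\theta)\ge c\,G(\theta).$$

Now assume (I). The function $F=\Psi\circ u$ has an $L$-Lipschitz gradient on $\Theta$ for some $L>0$. Also $\nabla F=\mu v$, with $\mu$ bounded above and away from zero. Define

$$\Lambda(\theta)=\min_{\theta'\in\Theta}\big\{F(\theta')/L+\|\theta'-\theta\|^2\big\},$$

and let $\hat\theta$ be the minimizer of this strongly convex problem. The first inequality in (6) follows by using $\hat\theta$ as a candidate in $\Lambda(\theta')$. Using smoothness twice, for every $\theta'\in\Theta$,

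$$\nabla F(\theta)^\top(\theta-\hat\theta)\ge F(\theta)-L\Lambda(\theta)\ge\nabla F(\theta)^\top(\theta-\theta')-\tfrac{3L}2\|\theta'-\theta\|^2 .$$

Let $\lambda=w(u(\theta))$, let $\theta^\circ$ minimize $\lambda^\top f$, and take $\theta'=\theta+s(\theta^\circ-\theta)$ with $s\in[0,1]$. By convexity, the right side is at least

$$s\mu\,G_\lambda(\theta)-\tfrac{3L}2s^2\|\theta^\circ-\theta\|^2 .$$

Taking $s$ to be a small multiple of $G_\lambda(\theta)$ gives (6) with $\nu=2$. Under strong convexity, $\|\theta^\circ-\theta\|^2\le CG_\lambda(\theta)$, and a small constant $s$ gives $\nu=1$. ∎

*Proof of Theorem 4.1.* Set $\alpha_t=0$ for $t\le0$. The lag changes the mean gradient by at most

$$\|\mathbb E_tg_t-v(\theta_t)\|\le C\sum_{j=1}^k\alpha_{t-j}.\tag{7}$$

Since the projection is nonexpansive, (6) and (7) yield

$$\mathbb E_t\Lambda(\theta_{t+1})\le\Lambda(\theta_t)-c\alpha_tG(\theta_t)^\nu+C\sum_{j=0}^k\alpha_{t-j}^2 .$$

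Summing gives $\mathbb E\sum_t\alpha_tG(\theta_t)^\nu\le C(1+\sum_t\alpha_t^2)$, which proves the rate.

For the step sizes in the definition of safety, it follows that $\sum_t\alpha_tG(\theta_t)^\nu<\infty$ almost surely. We also have $|G(\theta_{t+1})-G(\theta_t)|\le C\alpha_t$ and $\sum\alpha_t=\infty$. So any time with $G(\theta_t)\ge2\eta$ starts a stretch of total step size at least $\eta/C$ on which $G\ge\eta$. The tails of a convergent series tend to zero, so for each $\eta>0$ there are only finitely many such times. Thus $G(\theta_t)\to0$. ∎

### A.4 Proof of Theorem 4.2

Write $B=B_{\bar u}$. The point $w(\bar u)$ is not a vertex of $\Delta_m$, since otherwise every $w_i$ would have an extremum at $\bar u$ and $Dw(\bar u)$ would vanish. So $w(\bar u)^\perp$ lies in no coordinate hyperplane.

The vectors with $B(z,z)<0$ form a nonempty open subset of $w(\bar u)^\perp$. We can therefore choose $z_1$ with $B(z_1,z_1)=-1$ that has no zero coordinate and lies outside the kernel of the skew part of $B$. Choose $z_2$ with $B(z_1,z_2)\ne B(z_2,z_1)$. Adding a multiple of $z_1$ to $z_2$ and rescaling, we obtain $B(z_1,z_2)=1=-B(z_2,z_1)$.

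Put $s=B(z_2,z_2)$ and $J=[z_1,\ \varepsilon z_2]\in\mathbb R^{m\times2}$. Then $J^\top w(\bar u)=0$, and (3) holds with

$$q=s+1,\qquad M=J^\top Dw(\bar u)J=\begin{pmatrix}-1&\varepsilon\\-\varepsilon&s\varepsilon^2\end{pmatrix},\qquad H=\begin{pmatrix}1-(s+2)\varepsilon^2&0\\0&0\end{pmatrix}.$$

Fix $\varepsilon$ so small that $H\succeq0$ and Lemma A.3 applies.

Next we build objectives whose gaps are close to $\bar u$ on the trap. Continue each ridge profile of $h$ affinely outside a large interval. This gives a sum $\tilde h$ of convex ridge functions that equals $h$ on the ball of radius 4 and satisfies $0\le\tilde h(\theta)\le C\|\theta\|$.

No row of $J$ is zero, so there is $R$ with $\min_{\|x\|\le R}(\bar u+Jx)_i\le-1$ for all $i$. For small $\delta>0$, let $\Theta$ be the ball of radius $R/\delta$, and set

$$F_i(\theta)=\max\{-c_i,\ \bar u_i+\delta(Jx)_i\}+\delta^2\tilde h(\theta).$$

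On $\Theta$ we have $\delta^2\tilde h\le CR\delta<1$. Hence $\min_\Theta F_i$ is nonnegative for $c_i=0$ and negative for $c_i=1$. By continuity, some $c_i\in[0,1)$ makes it zero.

Since $\bar u_i>0$, for small $\delta$ we have $F=\bar u+\delta Jx+\delta^2h\mathbf 1$ on the ball of radius 4. There,

$$\sum_iw_i(F)\nabla F_i=\delta\big(J^\top w(F),0\big)+\delta^2\nabla h=\delta^2\big(v_0+\mathcal O(\delta)\big).$$

Fix $\delta$ so that the $\mathcal O(\delta)$ term is below $\eta/3$, with $\eta$ from Lemma A.1. Realize each $F_i$ by Lemma A.2, using any probes. For small $\tau$, the resulting field satisfies $\|v/\delta^2-v_0\|\le2\eta/3$ on $K$.

By (7), the lag adds at most $\eta/3$ when $\sup_t\alpha_t$ is small, which we may assume as before. So Lemma A.1 applies with $\gamma=\delta^2$. Finally, (2) and (5) give $G\ge0.08\,\delta^2\varepsilon^3-2\tau$ on $K$, which is positive for small $\tau$. ∎

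### A.5 Proofs of Theorem 4.3 and Corollary 6.1

*Proof of Theorem 4.3.* Sufficiency is Theorem 4.1. Suppose that both (I) and (W) fail. By continuity, $B_u$ has a negative direction on a nonempty open subset of $(0,\infty)^m$.

The form $B_u$ is symmetric exactly where $\omega\wedge d\omega=0$. This three-form is analytic and not identically zero on the connected set $\mathcal U$, so it is nonzero on a dense set. Some $\bar u$ therefore satisfies the hypothesis of Theorem 4.2. ∎

*Proof of Corollary 6.1.* With $\lambda=w(u)$, we have $Dw=(\operatorname{diag}\lambda-\lambda\lambda^\top)A$. Hence

$$B_u(z,z')=\sum_i\lambda_iz_i(Az')_i,\qquad z,z'\perp\lambda.\tag{8}$$

If $A=D+\mathbf 1c^\top$, this equals $\sum_i\lambda_iD_{ii}z_iz_i'$, so (I) holds.

Conversely, suppose that $w$ is safe. Every positive $\lambda\in\Delta_m$ is attained in the positive orthant, at $u=A^{-1}(\log\lambda+t\mathbf 1)$ with $t$ large. By Theorem 4.3 and continuity, the form (8) is symmetric for all $\lambda\in\Delta_m$ or positive semidefinite for all $\lambda\in\Delta_m$.

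For distinct $i,j,l$, take $\lambda=(e_i+e_j)/2$, $z=e_i-e_j$ and $z'=e_l$. Then

$$B(z',z')=B(z',z)=0,\qquad B(z,z')=(A_{il}-A_{jl})/2 .$$

Either property forces $A_{il}=A_{jl}$. So the off-diagonal entries in each column of $A$ are equal, which means that $A=D+\mathbf 1c^\top$. ∎
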